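\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\om}{\textsc{OneMax}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\kl}{kl}

\title{Lower Bounds on the Runtime of the UMDA with Medium Population Sizes
on All Functions with Few Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds that hold regardless of the structure of the fitness function are
proved for the Univariate Marginal Distribution Algorithm (UMDA), which selects
$\mu$ out of $\lambda$ samples, with the usual borders $1/n$ and $1-1/n$. Let
$f\colon\{0,1\}^n\to\R$ be any function with at most $2^{(1-\epsilon)n}$ optima,
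where $\epsilon>0$ is constant, and let $c>0$ be a sufficiently small constant.
If $\lambda=O(\mu)$ and $\ln^2 n\le\mu\le c\sqrt n$, the expected runtime on $f$
is $\Omega(n\mu^{1/3}/\log\mu)$. If $\ln^2n\le\mu\le c\sqrt{n/\ln n}$, it is
$\Omega(n\mu^{1/3}/\log^2n)$ for every $\lambda>\mu$.

Witt (GECCO~2017) obtained the runtime $O(n\log n)$ on OneMax for two population
sizes, of order $\log n$ and of order $\sqrt n\log n$. Our bounds show that for
$\lambda=O(\mu)$, up to polylogarithmic factors, no function with a unique optimum
admits a third such size. In particular, the runtime on OneMax rises to
$\Omega(n^{7/6}/\log n)$ between the two.
\end{abstract}

\section{Introduction}

Estimation-of-distribution algorithms (EDAs) optimize a function by sampling from
a probability distribution and refitting the distribution to the better samples.
One of the simplest EDAs for bit strings is the \emph{Univariate Marginal
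Distribution Algorithm} (UMDA, \cite{MP96}). It keeps one \emph{frequency} per
bit, samples $\lambda$ strings with independent bits, and replaces each frequency
by the share of ones among the $\mu$ best strings. Frequencies are kept between
the \emph{borders} $1/n$ and $1-1/n$.

The influence of $\mu$ is best understood on \om, the function counting the ones
of a string. Improving on Dang and Lehre \cite{DL15}, Witt \cite{Witt} showed for
$\lambda=(1+\Theta(1))\mu$ that the expected runtime is $O(\mu n)$ if
$c\log n\le\mu\le n^{1-\Omega(1)}$, and $O(\mu\sqrt n)$ if
$c'\sqrt n\log n\le\mu\le n^{O(1)}$, where $c$ and $c'$ are large constants.
Bounds for larger ratios $\lambda/\mu$ are due to Dang, Lehre and Nguyen
\cite{DLN19}. Thus both $\mu=c\log n$ and $\mu=c'\sqrt n\log n$ give the runtime
$O(n\log n)$, which matches the lower bound $\Omega(\mu\sqrt n+n\log n)$ of
Krejca and Witt \cite{KW20}. Between these two sizes, that lower bound is just
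$\Omega(n\log n)$, while the experiments in \cite{Witt} show a hump. Stronger
lower bounds in this range, and the analysis of other ratios $\lambda/\mu$, are
left open in \cite{Witt}.

The closest result concerns the compact Genetic Algorithm (cGA). Lengler, Sudholt
and Witt \cite{LSW21} proved that with hypothetical population size
$K=O(\sqrt n/\log^2 n)$ it needs time $\Omega(K^{1/3}n+n\log n)$ on \om. Their
proof rests on the relation between sampling variance and drift that is specific
to this function. We know of no published counterpart for the UMDA. Moreover, no
general principle is known that transfers lower bounds for these EDAs from \om{} to
other functions, see the discussion in \cite{Doerr21}. So the hump might have been
a peculiarity of \om.

In this paper, we show that the slowdown is caused by the algorithm itself. For
$\lambda=O(\mu)$ and $\ln^2n\le\mu\le c\sqrt n$, with $c$ now a small constant, the
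UMDA needs expected time
\[
\Omega(n\mu^{1/3}/\log\mu)
\]
on \emph{every} function with at most $2^{(1-\epsilon)n}$ optima. Hence, in this
range, the factor $\mu$ in the bound $O(\mu n)$ cannot be reduced to
$o(\mu^{1/3}/\log\mu)$, even if \om{} is replaced by a function with a unique
optimum that is designed for the given parameters. For
$\ln^2n\le\mu\le c\sqrt{n/\ln n}$, no choice of $\lambda$ brings the runtime below
order $n\mu^{1/3}/\log^2n$. We deduce that, for $\lambda=O(\mu)$ and a unique
optimum, expected time $O(n\log n)$ requires either
$\mu\le(\log n)^{3+o(1)}$ or $c\sqrt n\le\mu=O(\sqrt n\log n)$. We do not claim
that the exponent $1/3$ is optimal.

As in \cite{KW20,LSW21}, we first show that many frequencies reach the wrong
border and then bound how fast they recover. The second step is the main one. In
$\mu^{1/3}$ generations with $\lambda=O(\mu)$, frequencies get about $\mu^{4/3}$
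chances to leave a border. We prove that, whatever the function, only
$O(\mu\log\mu)$ of them are expected to be away from it at the end. The reason is
that a rare bit value multiplies like a branching process. If its growth rates are
fixed in advance, it soon either dies out or becomes common, and selection is too
weak to make many values common at once. To do better, a function must let the
growth rate of a value react to the number of its copies. Such feedback is possible,
but it has to pass through the other bits. We bound it by hiding a random half
of the rare values and doubling the frequencies of the other half. This changes
the effect of selection so little that the run is close, in relative entropy, to a
process in which hidden values have no influence while they are rare.

Section~\ref{sec:prelim} fixes the notation, collects tools and analyzes a single
generation on an arbitrary function. Section~\ref{sec:below} proves the main bound.
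Section~\ref{sec:sizes} derives the restriction on efficient population sizes. The
proof of one lemma is deferred to the appendix.

\paragraph{Related techniques.} Hled\'ik, Barton and Tka\v{c}ik \cite{HBT22} bound
the relative entropy between a population under selection and a neutral one;
Lemma~\ref{lem:start} is a crude argument of this kind. Approximating a
high-dimensional distribution by a mixture of product distributions is a theme of
nonlinear large deviations, see, e.\,g., \cite{Austin19}. Erasing a random half of
the coordinates and doubling the rest is known as dropout in machine learning
\cite{Dropout}. The use of symmetric polynomials in the appendix is similar to
that of Han and Niles-Weed \cite{HNW24}.

\section{Preliminaries}\label{sec:prelim}

For $p\in[0,1]^n$, let $\pi_p$ be the product distribution on $\{0,1\}^n$ with
marginals $p$, and let $p_I\coloneqq\sum_{i\in I}p_i$ for a set $I$ of bits. We
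extend every $h\colon\{0,1\}^n\to\R$ multilinearly by
$h(p)\coloneqq\E_{x\sim\pi_p}h(x)$.

The UMDA with parameters $1\le\mu<\lambda$ maximizes $f\colon\{0,1\}^n\to\R$ as
follows. It starts with $p_0=(1/2,\dots,1/2)$. In generation $t=0,1,\dots$, it
\begin{enumerate}
\item samples and evaluates $\lambda$ independent offspring from $\pi_{p_t}$;
\item selects the $\mu$ best of them, with ties broken uniformly at random;
\item lets the \emph{count} $X_{t+1,i}$ be the number of selected offspring with a
one at bit $i$, and sets
$p_{t+1,i}\coloneqq\min\{\max\{X_{t+1,i}/\mu,\,1/n\},\,1-1/n\}$.
\end{enumerate}
A bit is \emph{at a border} if its count is $0$ or $\mu$. For
$S\subseteq\{0,1\}^n$, let $T_S$ be the number of evaluations until a point of $S$
is sampled. The \emph{runtime} is $T_S$ for the set $S$ of optima. Throughout,
\[
\alpha\coloneqq\lambda/\mu\qquad\text{and}\qquad L\coloneqq\ln\lambda\cdot\ln(e\alpha).
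\]
We assume that $n$ is sufficiently large. Implicit constants never depend on $f$,
and in this section they are absolute.

\subsection{Tools from Information Theory and Branching Processes}

We write $\KL PQ$ for relative entropy. We freely use its chain rule, its
convexity, the data processing inequality, and the fact that $P\le KQ$ implies
$\KL PQ\le\ln K$; see \cite{CT06}. If $P$ has marginals $P_i$, then
\begin{equation}\label{eq:split}
\KL{P}{\otimes_iQ_i}=\KL{P}{\otimes_iP_i}+\sum_i\KL{P_i}{Q_i}.
\end{equation}
Let $\psi(x,y)\coloneqq x\ln(x/y)-x+y$. The relative entropy of two Bernoulli
distributions is $\kl(m,y)\coloneqq\psi(m,y)+\psi(1-m,1-y)$. We compare it with
\[
\Gamma(m,y)\coloneqq\Bigl(\sqrt{m(1-y)}-\sqrt{y(1-m)}\Bigr)^2.
\]
The next lemma lists standard inequalities in the form needed here.

\begin{lemma}\label{lem:tools}
Let $K\ge1$.
\begin{enumerate}
\item[(a)] $\E_P(N)\le\KL PQ+\ln\E_Q(e^N)$ for every bounded random variable $N$.
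\item[(b)] If $P\le eP'$ for a distribution $P'$, then $\KL PQ\le e\KL{P'}Q+2$.
\item[(c)] $\psi(x,y)\ge(\sqrt x-\sqrt y)^2$. If $x\le Ky$, then
$\psi(x,y)\le(2+\ln K)(\sqrt x-\sqrt y)^2$.
\item[(d)] $\kl(m,y)\ge\Gamma(m,y)$. If $m\le Ky$ and $1-m\le K(1-y)$, then
$\kl(m,y)\le2(2+\ln K)\Gamma(m,y)$.
\item[(e)] $\KL{\Bin(\mu,m)}{\Po(\mu y)}\le\mu\psi(m,y)+(2+\ln\mu)m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Jensen's inequality applied to $\E_P\ln(e^NQ/P)$.

For (b), write $P'=e^{-1}P+(1-e^{-1})P''$. Then
$e^{-1}\KL PQ+(1-e^{-1})\KL{P''}Q-\KL{P'}Q$ is the mutual information between a
sample of the mixture and the component it came from. This is at most $\ln2$.

For (c), scale to $y=1$ and $x=u^2$, so that $\psi=2u^2\ln u-u^2+1$. The lower
bound follows from $\ln u\ge1-1/u$. For $u\le1$, the bound
$\ln u\le-(1-u)-(1-u)^2/2$ gives $\psi\le(1-u)^2(1+2u-u^2)\le2(1-u)^2$. For
$u\ge1$, the bound $\ln u\le(u^2-1)/(2u)$ gives
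$\psi-2(u-1)^2\ln u\le(u-1)^2(u+1)/u\le2(u-1)^2$.

For (d), let $\vartheta\in[0,\pi/2]$ be the angle between the unit vectors
$(\sqrt m,\sqrt{1-m})$ and $(\sqrt y,\sqrt{1-y})$. Then $\Gamma=\sin^2\vartheta$,
so their squared distance $2-2\cos\vartheta$ lies in $[\Gamma,2\Gamma]$. Now apply
(c) to both terms of $\kl$.

In (e), the left-hand side equals $\mu\psi(m,y)+\KL{\Bin(\mu,m)}{\Po(\mu m)}$. The
last term is at most $m^2/(1-m)$ by \cite[Theorem~1]{KHJ05}, which suffices for
$m\le1/2$. Further, $\Bin(\mu,m)$ is the law of a $\Po(\mu m)$ variable given that
its sum with an independent $\Po(\mu-\mu m)$ variable is $\mu$. This event has
probability at least $1/(e\sqrt\mu)$. So the last term is also at most
$1+(\ln\mu)/2$, which suffices for $m>1/2$.
\end{proof}

The following lemma treats a branching process with prescribed growth rates that
is restarted whenever it is extinct. It is unlikely to be found small but alive.
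The point is that the bound does not grow with the elapsed time.

\begin{lemma}\label{lem:branching}
Let $b>0$, $z\ge2$ and $w_0,\dots,w_{\tau-1}\in(0,w]$. Consider the Markov chain with
$\xi_0=0$, where $\xi_{t+1}\sim\Po(w_t\xi_t)$ if $\xi_t>0$ and
$\xi_{t+1}\sim\Po(w_tb)$ if $\xi_t=0$. Then
\[
\Pr(0<\xi_\tau<z)\le5b(2+w)\ln z.
\]
\end{lemma}

\begin{proof}
For $0\le k<\tau$, let $\zeta_k$ be the value at time $\tau$ of the chain that has law
$\Po(w_kb)$ at time $k+1$ and then follows the same rule, except that $0$ is
absorbing. Distinguishing by the last zero of $\xi$, we get
$\Pr(0<\xi_\tau<z)\le\sum_k\Pr(0<\zeta_k<z)$.

For $s>0$, define $y_\tau(s)\coloneqq s$ and
$y_t(s)\coloneqq w_t(1-e^{-y_{t+1}(s)})$. The Laplace transform of the Poisson
distribution gives $\E(e^{-s\zeta_k})=e^{-by_k(s)}$. The expression
$e^{-j/z}-e^{-j}$ is non-negative for $j\ge0$ and at least $1/5$ for integers
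$0<j<z$. Therefore
\begin{equation}\label{eq:laplace}
\Pr(0<\xi_\tau<z)\le5\sum_{k=0}^{\tau-1}\bigl(e^{-by_k(1/z)}-e^{-by_k(1)}\bigr)
\le5b\sum_{k=0}^{\tau-1}\bigl(y_k(1)-y_k(1/z)\bigr).
\end{equation}
Let $d_t\coloneqq sy_t'(s)/y_t(s)$. Then $d_\tau=1$ and
$d_{t-1}=d_t\cdot y_t/(e^{y_t}-1)$, and we use this equation also to define
$d_{-1}$. All $d_t$ lie in $(0,1]$. Since $1-y/(e^y-1)\ge y/(2+y)$ and $y_k\le w$
for $k<\tau$, we obtain
\[
s\sum_{k=0}^{\tau-1}y_k'(s)=\sum_{k=0}^{\tau-1}y_kd_k
\le(2+w)\sum_{k=0}^{\tau-1}(d_k-d_{k-1})\le2+w.
\]
Dividing by $s$ and integrating over $[1/z,1]$ bounds the last sum in
\eqref{eq:laplace} by $(2+w)\ln z$.
\end{proof}

\subsection{On the Distribution of a Single Generation}

Fix a frequency vector $p\in(0,1)^n$ and let $X'$ be the vector of counts after one
generation. Write $v_i\coloneqq p_i(1-p_i)$ and
$\|h\|^2\coloneqq\E_{x\sim\pi_p}h(x)^2$. If a distribution has a density
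$\phi\le K$ with respect to $\pi_p$, then $\|\phi\|^2\le K$. By the Cauchy--Schwarz
inequality and by \eqref{eq:split}, its marginals $m$ satisfy, for every set $I$ of bits,
\begin{equation}\label{eq:marginals}
m_I\le p_I+\sqrt{Kp_I}\le2p_I+K
\qquad\text{and}\qquad\sum_i\kl(m_i,p_i)\le\ln K.
\end{equation}

\subsubsection*{The selection threshold}

Give each offspring $x$ a \emph{key}: the number of distinct values of $f$ below
$f(x)$, plus an independent uniform number from $[0,1]$. Selection takes the $\mu$
largest keys. Let $\theta$ be the $(\mu+1)$-st largest key. For a fixed value of
$\theta$, let $g_\theta(x)$ be the probability that a fresh key for $x$ exceeds it.
This function does not depend on $p$ and is non-increasing in $\theta$. Let
$\gamma\coloneqq g_\theta(p)$, and let $P_\theta$ be the law of $X'$ given $\theta$.

\begin{lemma}\label{lem:selection}
Given $\theta$, the selected offspring, in random order, are independent with density
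$g_\theta/\gamma$ with respect to $\pi_p$. We have $\E(1/\gamma)=\alpha$ and
$\Pr(\gamma<1/(2\alpha))\le e^{-\mu/6}$. Every set $I$ of bits satisfies
$\E(\sum_{i\in I}X_i'/\mu)\le p_I+\sqrt{\alpha p_I}$.
\end{lemma}

\begin{proof}
The keys are independent with a common continuous distribution, so the first claim
is the usual conditioning property of order statistics. Also, $\gamma$ is
distributed as the $(\mu+1)$-st smallest of $\lambda$ independent uniform numbers.
This is the beta distribution with parameters $\mu+1$ and $\lambda-\mu$, which gives
$\E(1/\gamma)=\lambda/\mu$. By a Chernoff bound,
$\Pr(\gamma<1/(2\alpha))\le\Pr(\Bin(\lambda,1/(2\alpha))\ge\mu)\le e^{-\mu/6}$.
The last claim follows from \eqref{eq:marginals} with $K=1/\gamma$ and Jensen's
inequality.
\end{proof}

For the rest of this section, let $64\le\mu<\lambda\le n$ and $M\coloneqq2\alpha$. A
function $\phi$ on $\{0,1\}^n$ is an \emph{admissible density} if $\phi(p)=1$ and
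$1/(3\lambda)\le\phi\le M$. We write $m$ for the marginals of $\phi\pi_p$ and
$\nu_\phi$ for the law of the sum of $\mu$ independent samples from $\phi\pi_p$.
Selection makes the counts of different bits dependent. The next lemma, proved in
the appendix, bounds this dependence by a quantity that does not involve~$n$.

\begin{lemma}\label{lem:dependence}
Every admissible density satisfies
$\KL{\nu_\phi}{\otimes_i\Bin(\mu,m_i)}=O(\alpha\sqrt\mu\,\ln\mu\,\ln\lambda)$.
\end{lemma}

\subsubsection*{Hiding half of the rare values}

Let $0<\rho\le1/2$, and let $R$ be a set of bits with $p_i\le\rho/2$ for all
$i\in R$. Choose a set $A\subseteq R$ of \emph{hidden} bits uniformly at random,
independently of the generation. Define $r\in[0,1]^n$ by
\begin{equation}\label{eq:r}
r_i\coloneqq\begin{cases}0&\text{if }i\in A,\\2p_i&\text{if }i\in R\setminus A,\\
p_i&\text{if }i\notin R.\end{cases}
\end{equation}
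Let $h^{i,c}$ be the function $h$ with its $i$-th argument fixed to $c\in\{0,1\}$, and
let $\partial_ih\coloneqq h^{i,1}-h^{i,0}$.

\begin{lemma}\label{lem:fourier}
Every $h\colon\{0,1\}^n\to\R$ satisfies $\E h(r)=h(p)$ and
$\Var h(r)\le\rho\|h\|^2$, as well as
\[
\sum_iv_i\,\partial_ih(p)^2\le\|h\|^2
\qquad\text{and}\qquad
\sum_iv_i\Var\bigl(\partial_ih(r)\bigr)\le2\rho\|h\|^2 .
\]
\end{lemma}

\begin{proof}
The functions $\chi_J(x)\coloneqq\prod_{i\in J}(x_i-p_i)/\sqrt{v_i}$ form an
orthonormal basis under $\pi_p$. Write $h=\sum_J\hat h_J\chi_J$. Then
$\sqrt{v_i}\,\partial_ih=\sum_{J\ni i}\hat h_J\chi_{J\setminus\{i\}}$, and in
particular $\sqrt{v_i}\,\partial_ih(p)=\hat h_{\{i\}}$. The $r_i$ are independent
with mean $p_i$ and variance at most $\rho v_i$. Hence the variables $\chi_J(r)$
with $J\ne\emptyset$ are centered and uncorrelated, with variance at most
$\rho^{|J|}$. This gives the first three claims. It also bounds the last sum by
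$\sum_{|J|\ge2}|J|\rho^{|J|-1}\hat h_J^2\le2\rho\|h\|^2$.
\end{proof}

We now predict the next counts from $r$. For $\omega\in(0,\infty)^n$, let
$Q_\omega\coloneqq\otimes_iQ_{\omega,i}$, where
\[
Q_{\omega,i}\coloneqq\begin{cases}
\Po\bigl(\mu p_i\min\{\omega_i,5\alpha\}\bigr)&\text{if }i\in A,\\[1mm]
\Bin\bigl(\mu,\;p_i\omega_i/(1-p_i+p_i\omega_i)\bigr)&\text{if }i\notin A.
\end{cases}
\]
Thus $\omega_i$ is the advantage of a one over a zero at bit $i$, and the all-ones
vector $\mathbf1$ stands for the absence of selection. By
Lemma~\ref{lem:tools}(e) and $\psi\le\kl$, every $m\in[0,1]^n$ satisfies
\begin{equation}\label{eq:neutral}
\sum_i\KL{\Bin(\mu,m_i)}{Q_{\mathbf1,i}}\le\mu\sum_i\kl(m_i,p_i)+(2+\ln\mu)m_R.
\end{equation}

\begin{lemma}\label{lem:predict}
Let $\phi$ be an admissible density. Call $A$ \emph{good} if $\phi(r)\ge1/2$ and
$\rho M\le1$. Let $\omega_i\coloneqq\phi^{i,1}(r)/\phi^{i,0}(r)$ for all $i$ if $A$
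is good, and let $\omega\coloneqq\mathbf1$ otherwise. Then
\[
\E\sum_i\KL{\Bin(\mu,m_i)}{Q_{\omega,i}}\le O(\lambda\rho L)+(2+\ln\mu)m_R.
\]
\end{lemma}

\begin{proof}
For every $A$, the second term covers the terms $(2+\ln\mu)m_i$ that
Lemma~\ref{lem:tools}(e) produces for hidden bits, so we omit these from now on.
By Lemma~\ref{lem:fourier} and Chebyshev's inequality, $A$ fails to be good with
probability at most $4\rho M$; this is trivial if $\rho M>1$. By
\eqref{eq:neutral} and \eqref{eq:marginals}, such sets contribute at most
$4\rho M\mu\ln M=O(\lambda\rho L)$ to the expectation.

Let $A$ be good and fix a bit $i$. For $c\in\{0,1\}$ put
$a_c\coloneqq\phi^{i,c}(p)$ and $b_c\coloneqq\phi^{i,c}(r)$. These numbers lie in
$[1/(3\lambda),M]$. Put also
\[
s_i\coloneqq a_1-a_0,\qquad\bar b\coloneqq(1-p_i)b_0+p_ib_1,\qquad
\Delta_i\coloneqq v_i\bigl(\sqrt{a_1b_0}-\sqrt{a_0b_1}\bigr)^2.
\]
We have $m_i=p_ia_1$ and $1-m_i=(1-p_i)a_0$, hence $a_0=1-p_is_i$ and
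$a_1=1+(1-p_i)s_i$. Since $r_i\le2p_i$ and $1-r_i\le2(1-p_i)$, we have
$\bar b\ge\phi(r)/2\ge1/4$. Let $\ell\coloneqq2+\ln(3\lambda M^2)=O(\ln\lambda)$.

\emph{Reduction to the $\Delta_i$.} If $i\notin A$, then $Q_{\omega,i}$ has success
probability $y=p_ib_1/\bar b$, and $\Gamma(m_i,y)=\Delta_i/\bar b\le4\Delta_i$. Both
$m_i/y$ and $(1-m_i)/(1-y)$ are at most $3\lambda M^2$. By
Lemma~\ref{lem:tools}(d), the bit contributes
$\mu\kl(m_i,y)\le8\mu\ell\Delta_i$.

If $i\in A$, then $b_0=\phi(r)\ge1/2$, so $\omega_i\le4\alpha$. Since
$a_1/\omega_i\le3\lambda M^2$, the bit contributes at most
$\mu\psi(m_i,p_i\omega_i)\le\mu\ell p_i(\sqrt{a_1}-\sqrt{\omega_i})^2$ by
Lemma~\ref{lem:tools}(c). Using $p_i\le2v_i$, $p_i\le\rho/2$ and $\rho M\le1$, we get
\begin{align*}
p_i\bigl(\sqrt{a_1}-\sqrt{\omega_i}\bigr)^2
&\le4p_i\bigl(\sqrt{a_1b_0}-\sqrt{a_0b_1}\bigr)^2+4p_ib_1\bigl(\sqrt{a_0}-1\bigr)^2\\
&\le8\Delta_i+4Mp_i^3s_i^2\;\le\;8\Delta_i+2\rho v_is_i^2.
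\end{align*}
Lemma~\ref{lem:fourier} gives $\sum_iv_is_i^2\le M$. Set $\Delta_i\coloneqq0$ if $A$
is not good. As $\mu M=2\lambda$, it remains to show
\begin{equation}\label{eq:goal}
\sum_i\E(\Delta_i)=O\bigl(\rho M\ln(eM)\bigr).
\end{equation}

\emph{Bounding the $\Delta_i$.} Let $h\coloneqq a_0\phi^{i,1}-a_1\phi^{i,0}$, so
$h(p)=0$ and $h(r)=a_0b_1-a_1b_0$. Since $(1-p_i)a_0\le1$ and $p_ia_1\le1$, we have
$a_1b_0+a_0b_1\ge a_0a_1\bar b$. For good $A$, this gives
$\Delta_i\le v_ih(r)^2/(a_1b_0+a_0b_1)\le4v_ih(r)^2/(a_0a_1)$. Hence
\[
\E(\Delta_i)\le\frac{4v_i\Var h(r)}{a_0a_1}.
\]
Let $\Gamma_i\coloneqq\Gamma(m_i,p_i)=v_i(\sqrt{a_1}-\sqrt{a_0})^2$. By
Lemma~\ref{lem:tools}(d) and \eqref{eq:marginals}, $\sum_i\Gamma_i\le\ln M$.

\textbf{Case 1:} $a_1/a_0\in[1/4,4]$. As $1$ lies between $a_0$ and $a_1$, we have
$a_0a_1\ge1/4$ and $v_is_i^2=\Gamma_i(\sqrt{a_0}+\sqrt{a_1})^2\le9\Gamma_i$.
Expanding $a_0$ and $a_1$ shows $h=\partial_i\phi-s_i\bar\phi$, where
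$\bar\phi\coloneqq(1-p_i)\phi^{i,0}+p_i\phi^{i,1}$ satisfies $\|\bar\phi\|^2\le M$.
By Lemma~\ref{lem:fourier},
\[
\E(\Delta_i)\le32v_i\Var\bigl(\partial_i\phi(r)\bigr)+288\rho M\Gamma_i.
\]

\textbf{Case 2:} $a_1/a_0\notin[1/4,4]$. Now $v_i(a_0+a_1)\le5\Gamma_i$. The function
$h$ is a difference of two non-negative functions, and $\|\phi^{i,c}\|^2\le Ma_c$. So
$\|h\|^2\le Ma_0a_1(a_0+a_1)$, and Lemma~\ref{lem:fourier} gives
$\E(\Delta_i)\le20\rho M\Gamma_i$.

We sum over $i$ and use $\sum_iv_i\Var(\partial_i\phi(r))\le2\rho M$ to obtain
\eqref{eq:goal}.
\end{proof}

The threshold $\theta$ still depends on the hidden bits. However, it only picks one
member of a monotone family of functions, and so it carries little information.
This leads to the main statement of the section.

\begin{lemma}\label{lem:step}
For each $r\in[0,1]^n$ there is a set $W(r)\subset(0,\infty)^n$ of size $O(n^4)$,
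depending only on $r$, $f$ and $\lambda$, with the following property. For all
$p$, $\rho$ and $R$ as above, with $r$ given by \eqref{eq:r}, one can choose
$\omega\in W(r)$ as a function of $A$ and $\theta$ such that
\[
\E\,\KL{P_\theta}{Q_\omega}
=O\bigl(\lambda\rho L+\alpha\sqrt\mu\,\ln\mu\,\ln\lambda+p_R\ln\mu\bigr).
\]
The expectation is over $A$ and $\theta$.
\end{lemma}

\begin{proof}
Let $G_\theta\coloneqq g_\theta+1/(2\lambda)$. Round each of the $2n$ numbers
$G_\theta^{i,c}(r)\in[1/(2\lambda),2]$ up to an integer power of $e^{1/n^2}$. Each
rounded number is non-increasing in $\theta$ and takes $O(n^3)$ values. So the
rounded $2n$-tuple takes $O(n^4)$ values as $\theta$ ranges over $\R$. Let $W(r)$
consist of $\mathbf1$ and, for each such tuple, the vector of the ratios of its
entries $(i,1)$ and $(i,0)$.

Suppose first that $\gamma\ge1/(2\alpha)$. Then
$\phi\coloneqq G_\theta/G_\theta(p)$ is admissible, and
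$g_\theta/\gamma\le(1+1/\mu)\phi$. By Lemma~\ref{lem:selection},
$P_\theta\le e\nu_\phi$, so Lemma~\ref{lem:tools}(b) gives
$\KL{P_\theta}{Q_\omega}\le e\KL{\nu_\phi}{Q_\omega}+2$. For the vector $\omega$ of
Lemma~\ref{lem:predict}, the claimed bound follows from \eqref{eq:split},
Lemmas~\ref{lem:dependence} and~\ref{lem:predict}, and $m_R\le2p_R+M$. This vector is
either $\mathbf1$ or has the entries $G_\theta^{i,1}(r)/G_\theta^{i,0}(r)$. In the
second case we replace it by its rounded version in $W(r)$, which changes each
$\ln\omega_i$ by at most $1/n^2$. For $0\le k\le\mu$, the number
$\ln Q_{\omega,i}(k)$ is a $5\lambda$-Lipschitz function of $\ln\omega_i$. Hence
rounding changes the relative entropy by at most $5\lambda/n\le5$.

If $\gamma<1/(2\alpha)$, choose $\omega\coloneqq\mathbf1$. We have
$P_\theta\le\gamma^{-\mu}\otimes_i\Bin(\mu,p_i)$. Together with \eqref{eq:split},
\eqref{eq:neutral} and \eqref{eq:marginals}, this gives
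\[
\KL{P_\theta}{Q_{\mathbf1}}\le\mu\ln(1/\gamma)+(2+\ln\mu)(2p_R+1/\gamma).
\]
By $\ln x\le\sqrt x$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:selection},
this case contributes at most
$\mu e^{-\mu/12}\sqrt\alpha+(2+\ln\mu)(2p_R+\alpha)$ to the expectation. This is
within the claimed bound.
\end{proof}

\section{Below the Phase Transition}\label{sec:below}

We can now state the main result. The target set $S$ need not be related to $f$.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there are constants $c,C>0$ such that the following
holds for all $f\colon\{0,1\}^n\to\R$, all $S\subseteq\{0,1\}^n$ with
$|S|\le2^{(1-\epsilon)n}$, and all $\lambda>\mu\ge\ln^2n$.
\begin{enumerate}
\item If $\mu^2\ln(e\alpha)\le cn$, then for all $y\in(0,1]$,
\[
\Pr\bigl(T_S\le y\,n\mu^{1/3}/L\bigr)\le Cy+e^{-\Omega(n)}.
\]
In particular, $\E(T_S)=\Omega(n\mu^{1/3}/L)$.
\item If $\mu\le c\sqrt{n/\ln n}$, then $\E(T_S)=\Omega(n\mu^{1/3}/\log^2n)$.
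\end{enumerate}
The implicit constants depend only on $\epsilon$.
\end{theorem}

For $\lambda=O(\mu)$ we have $L=O(\log\mu)$, and the first item covers all $\mu$ from
$\ln^2 n$ up to a small constant times $\sqrt n$. The upper end of this range is
optimal up to a factor $O(\log n)$, because of the $O(n\log n)$ bound in
\cite{Witt}. On \om, the theorem also applies to the time until a string with
$0.51n$ ones is found.

The proof uses two lemmas. The first says that after $O(\mu)$ generations a linear
number of bits is at the wrong border. Call bit $i$ \emph{wrong for $x$} at time
$t$ if $X_{t,i}=\mu(1-x_i)$.

\begin{lemma}\label{lem:start}
For every $\epsilon\in(0,1)$ there are $\delta,c>0$ and an integer $K\ge1$ with the
following property. Let $|S|\le2^{(1-\epsilon)n}$, $\lambda>\mu\ge1$ and
$\mu^2\ln(e\alpha)\le cn$. With probability $1-e^{-\Omega(n)}$, no point of $S$ is
sampled before generation $t_0\coloneqq K\mu$, and for every $x\in S$ at least
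$\delta n$ bits are wrong for $x$ at time $t_0$.
\end{lemma}

\begin{proof}
Consider the \emph{neutral} process, which always selects the first $\mu$ offspring.
Record, for each generation, the multiset of offspring and the new counts. The UMDA
selects one of $\binom\lambda\mu\le(e\alpha)^\mu$ index sets, and the offspring are
exchangeable. So, from any state, each outcome of a generation is at most
$(e\alpha)^\mu$ times as likely for the UMDA as for the neutral process. Over $t_0$
generations, the factor is at most $e^{Kcn}$.

Choose $\delta$ so small that
$\binom{n}{\lfloor\delta n\rfloor}\bigl(\frac{1+\delta}2\bigr)^{(1-\delta)n}
\le2^{-(1-\epsilon/2)n}$. In the neutral process, the bits evolve independently, and
each is symmetric under exchanging zeros and ones. As $\mu<n$, the borders have no
effect on a bit until its count reaches $\{0,\mu\}$. Starting from frequency $1/2$,
this takes $O(\mu)$ generations in expectation, by Doerr and Zheng
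\cite[Theorem~5 of the arXiv version]{DZ20}. Choose $K$ such that it happens by time
$K\mu$ with probability at least $1-\delta/2$. The probability of leaving the border
again by time $t_0$ is at most $t_0\mu/n\le Kc$, which is at most $\delta/2$ for
small~$c$.

Hence, for fixed $x$, the bits are independently wrong for $x$ at time $t_0$, each
with probability at least $(1-\delta)/2$. By the choice of $\delta$, some $x\in S$ has
fewer than $\delta n$ wrong bits with probability at most $2^{-\epsilon n/2}$. Each
offspring of the neutral process is uniformly distributed, so $S$ is sampled before
generation $t_0$ with probability at most $t_0\lambda2^{-\epsilon n}$. Since
$\lambda\le\mu e^{cn}$, the failure probability for the UMDA is at most
$e^{Kcn}(2^{-\epsilon n/2}+K\mu^2e^{cn}2^{-\epsilon n})$. This is $e^{-\Omega(n)}$
for small~$c$.
\end{proof}

The second lemma limits how fast bits escape from the borders. It holds from every
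state and for every function.

\begin{lemma}\label{lem:phase}
Let $\lambda>\mu\ge\ln^2n$ and $\tau\coloneqq\lfloor\mu^{1/3}\rfloor$, and assume
$\lambda\tau\le n$. Run the UMDA for $\tau$ generations from arbitrary counts $X_0$
and the corresponding frequencies. Let $B$ be the set of bits that are initially at a
border. Then
\[
\E\,\bigl|\{i\in B\mid X_{\tau,i}\ne X_{0,i}\}\bigr|=O(\lambda L).
\]
\end{lemma}

\begin{proof}
As $f$ is arbitrary, we may exchange zeros and ones at some bits and assume
$X_{0,i}=0$ for all $i\in B$. Let $z\coloneqq\tau^2$. For $i\in B$, let $\sigma_i$ be
the first time $t$ with $X_{t,i}\ge z$. Let $R_t\coloneqq\{i\in B\mid\sigma_i>t\}$.
We count separately the bits in $B\setminus R_\tau$ and the bits in $R_\tau$ that
have a positive count at time $\tau$.

\emph{Few values become common.} Let
$Y_t\coloneqq1+\sum_{i\in B}X_{\min\{t,\sigma_i\},i}/\mu$. The lower border adds at
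most $1$ to a sum of frequencies, so $\sum_{i\in R_t}p_{t,i}\le Y_t$. By
Lemma~\ref{lem:selection} with $I=R_t$, the conditional expectation of
$Y_{t+1}-Y_t$ is at most $1+\sqrt{\alpha Y_t}$. Jensen's inequality gives
$\E(Y_{t+1})\le(\sqrt{\E(Y_t)}+\sqrt\alpha)^2$, and therefore
\begin{equation}\label{eq:mass}
\E\sum_{i\in R_t}p_{t,i}\le\E(Y_t)\le\alpha(t+1)^2.
\end{equation}
Each bit of $B\setminus R_\tau$ contributes at least $z/\mu$ to $Y_\tau$. Hence
$\E|B\setminus R_\tau|\le\lambda(\tau+1)^2/z\le4\lambda$.

\emph{A reference process.} Choose $A\subseteq B$ uniformly at random, independently
of the run. Given the run, $A\cap R_t$ is a uniform subset of $R_t$. In generation
$t$, apply Lemma~\ref{lem:step} to $p_t$, the set $R_t$, the hidden set $A\cap R_t$
and $\rho\coloneqq2z/\mu\le1/2$. Let $r_t$ and $\omega_t\in W(r_t)$ be the resulting
vectors. For fixed $A$, let $\mathcal P_A$ be the law of the record
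\[
(\omega_0,X_1,\omega_1,X_2,\dots,\omega_{\tau-1},X_\tau).
\]
Define a second law $\mathcal Q_A$ on such records as follows. Given the record up
to $X_t$, compute $p_t$, $R_t$ and $r_t$ as before. Draw $\omega_t$ uniformly from
$W(r_t)$, and then draw $X_{t+1}$ from $Q_{\omega_t}$, replacing counts above $\mu$ by
$\mu$.

We bound $\KL{\mathcal P_A}{\mathcal Q_A}$ by the chain rule. The choice of
$\omega_t$ contributes at most $\ln|W(r_t)|=O(\ln n)$. In the actual run, $\omega_t$
is a function of $A$, the past and the threshold $\theta_t$. By convexity and data
processing, the choice of $X_{t+1}$ therefore contributes at most
$\E\,\KL{P_{\theta_t}}{Q_{\omega_t}}$. We average over $A$ and apply
Lemma~\ref{lem:step} and \eqref{eq:mass}:
\begin{equation}\label{eq:total}
\E_A\KL{\mathcal P_A}{\mathcal Q_A}
=\tau\cdot O\bigl(\ln n+\alpha\tau^2L+\alpha\sqrt\mu\,\ln\mu\,\ln\lambda
+\alpha\tau^2\ln\mu\bigr)=O(\lambda L).
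\end{equation}
Here we used $\ln n\le\sqrt\mu$, $\sqrt\mu\ln\mu=O(\tau^2)$ and
$\alpha\tau^3\le\lambda$.

\emph{Few values stay rare in the reference process.} Fix $A$, and let $N_A$ be the
number of bits $i\in A\cap R_\tau$ with $X_{\tau,i}>0$. The \emph{visible part} of a
record consists of all $\omega_t$, all counts of the bits outside $A$, the set
$A\setminus R_\tau$, and, for each $i$ in this set, the time $\sigma_i$ and the counts
of bit $i$ from that time on. By \eqref{eq:r}, the visible part determines every
$r_t$.

The $\mathcal Q_A$-probability of a record is a product. One factor accounts for the
choices of the $\omega_t$ and depends only on the visible part. In addition there
is one factor for each bit $i$, which depends only on the counts of this bit and on
$\omega_{0,i},\dots,\omega_{\tau-1,i}$. Consequently, given the visible part, the
bits of $A\cap R_\tau$ are independent under $\mathcal Q_A$. The counts of such a bit
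$i$ follow the chain of Lemma~\ref{lem:branching} with $b=\mu/n$ and
$w_t=\min\{\omega_{t,i},5\alpha\}$, conditioned on staying below $z$ up to time $\tau$.

This condition holds if the chain never leaves $0$, which has probability at least
$e^{-5\lambda\tau/n}\ge e^{-5}$. By Lemma~\ref{lem:branching}, each of these bits
has a positive count at time $\tau$ with conditional probability at most
$5e^5(\mu/n)(2+5\alpha)\ln z=O(\lambda\ln\mu/n)$. By independence,
$\ln\E_{\mathcal Q_A}(e^{N_A})=O(\lambda\ln\mu)$.

\emph{Returning to the UMDA.} Let $N$ be the number of bits $i\in R_\tau$ with
$X_{\tau,i}>0$ in the actual run. Each of them lies in $A$ with probability $1/2$.
By Lemma~\ref{lem:tools}(a) and \eqref{eq:total},
\[
\E(N)=2\,\E_A\E_{\mathcal P_A}(N_A)
\le2\,\E_A\KL{\mathcal P_A}{\mathcal Q_A}+O(\lambda\ln\mu)=O(\lambda L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
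Take $\delta$, $c$ and $t_0$ from Lemma~\ref{lem:start}, where we may assume
$c\le1/3$. Let $\tau\coloneqq\lfloor\mu^{1/3}\rfloor$. We begin with the first item.
If $\lambda\tau>\delta n/20$, then the first $t_0$ generations already use at least
$\lambda\tau^3>\delta n\tau^2/20\ge n\mu^{1/3}$ evaluations, and
Lemma~\ref{lem:start} gives the claim. So let $\lambda\tau\le\delta n/20$.

From time $t_0$ on, consider
$J\coloneqq\lfloor yn\mu^{1/3}/(\lambda\tau L)\rfloor\le2yn/(\lambda L)$ consecutive
phases of $\tau$ generations each. As $t_0\ge\tau$, more than $yn\mu^{1/3}/L$
evaluations have been made when they end. Say that a phase \emph{releases} a bit if
the bit is at a border at its start and not at that border at its end. By
Lemma~\ref{lem:phase} and Markov's inequality, the probability that the phases
release more than $\delta n/2$ bits in total is $O(J\lambda L/n)=O(y)$. Suppose that
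this does not happen and that the event of Lemma~\ref{lem:start} holds. Then every
$x\in S$ has at least $\delta n/2$ wrong bits at the start of every phase.

Say that a phase \emph{touches} a bit if the bit is at a border at its start and
some offspring of the phase has the opposite value there. To sample a point of $S$,
a phase must touch at least $\delta n/2$ bits. A bit stays at its border until it is
touched. Generating every bit of every offspring from its own uniform random number,
we see that the number of touched bits is stochastically dominated by
$\Bin(n\lambda\tau,1/n)$. This distribution has mean at most $\delta n/20$, so it
reaches $\delta n/2$ with probability $e^{-\Omega(n)}$. A union bound over the
$J\le n$ phases proves the tail bound. A small constant $y$ yields the bound on the
expectation.

For the second item, suppose first that $\lambda\le n^2$. Then
$\ln(e\alpha)\le3\ln n$, so the first item applies with $L=O(\log^2n)$. If
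$\lambda>n^2$, then the first $n^2$ samples are uniformly distributed and miss $S$
with probability $1-o(1)$.
\end{proof}

\section{The Efficient Population Sizes}\label{sec:sizes}

To cover all $\mu$, we add two simple bounds. They adapt arguments known from the
analysis of \om{} \cite{Droste06,KW20}: a bound on the drift of the sum of the
frequencies, and a coupon collector argument.

\begin{theorem}\label{thm:sizes}
Let $T$ be the runtime of the UMDA with $\lambda>\mu\ge1$ on an arbitrary function
with a unique optimum.
\begin{enumerate}
\item We have $\E(T)=\Omega(\min\{\mu\sqrt n,\,e^{n/8}\})$.
\item For every constant $\alpha_0>1$ there is a constant $c>0$ such that
$\lambda\le\alpha_0\mu$ and $\mu\le c\sqrt n$ imply
$\E(T)=\Omega(n\log n+n\mu^{1/3}/\log(2\mu))$.
\end{enumerate}
Consequently, if $\lambda\le\alpha_0\mu$ and $\E(T)=O(n\log n)$, then for each large $n$
\[
\mu=O\bigl((\log n\log\log n)^3\bigr)\qquad\text{or}\qquad
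c\sqrt n\le\mu=O(\sqrt n\log n).
\]
\end{theorem}

\begin{proof}
By symmetry, let the optimum be the all-ones string. For the first item, let
$N\coloneqq\min\{\mu\sqrt n/100,\,e^{n/8}\}$ and $\Phi_t\coloneqq\sum_ip_{t,i}$. By
Lemma~\ref{lem:selection}, the conditional expectation of $\Phi_{t+1}-\Phi_t$ is at
most $1+\sqrt{\alpha n}\le2\sqrt{\alpha n}$. The first $N$ evaluations belong to
generations $t\le N/\lambda\le\sqrt n/(100\alpha)$. Stop the process at the last of
these generations, or earlier if $\Phi_t\ge3n/4$. The stopped value has expectation
at most $n/2+n/50$. By Markov's inequality, $\Phi_t$ reaches $3n/4$ in these
generations with probability less than $0.7$. While $\Phi_t<3n/4$, a sample is
optimal with probability $\prod_ip_{t,i}\le(3/4)^n\le e^{-n/4}$. Hence
$\Pr(T\le N)\le0.7+e^{-n/8}$.

For the second item, apply Lemma~\ref{lem:start} with $\epsilon=1/2$. With probability
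$1-o(1)$, the optimum has not been sampled before generation $t_0$, and $\delta n$
bits are then at the lower border. The numbers of further samples until these bits
first show a one are independent and geometric with parameter $1/n$. All of them are
at most $(n\ln n)/3$ with probability at most $(1-n^{-1/2})^{\delta n}=o(1)$. So
$\E(T)=\Omega(n\log n)$. This proves the item for $\mu<\ln^2n$. For larger $\mu$, the
other term comes from Theorem~\ref{thm:main}.

Finally, let $\E(T)=O(n\log n)$. The first item gives $\mu=O(\sqrt n\log n)$. If
$\mu\le c\sqrt n$, the second gives $\mu^{1/3}/\log(2\mu)=O(\log n)$, and hence
$\mu=O((\log n\log\log n)^3)$.
\end{proof}

On \om{} with $\lambda=(1+\Theta(1))\mu$, each of the two ranges contains a
population size with expected runtime $O(n\log n)$ \cite{Witt}. At
$\mu=\lfloor c\sqrt n\rfloor$, which lies between these sizes,
Theorem~\ref{thm:sizes} gives $\Omega(n^{7/6}/\log n)$. This proves that the runtime
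depends on the population size in a multimodal way, as the experiments in
\cite{Witt} suggested.

\section*{Conclusions}

For $\lambda=O(\mu)$ and $\ln^2n\le\mu\le c\sqrt n$, the UMDA needs expected time
$\Omega(n\mu^{1/3}/\log\mu)$ on every function with at most $2^{(1-\epsilon)n}$
optima. For such $\lambda$, the two population sizes identified in \cite{Witt} are,
up to polylogarithmic factors, the only ones at which a function with a unique
optimum can be solved in expected time $O(n\log n)$. The main tool,
Lemma~\ref{lem:phase}, holds from every state, so it applies whenever an analysis
shows that many frequencies have reached a wrong border.

Two gaps remain. First, our bound does not match the upper bound $O(\mu n)$. The
exponent $1/3$ arises because hiding the rare values costs relative entropy of order
$\tau^3$ in a phase of length $\tau$, up to logarithmic factors, and this must not
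exceed $\mu$. We do not know whether some function attains this exponent. Second,
between $c\sqrt n$ and $\sqrt n\log n$ we only have the bound $\Omega(\mu\sqrt n)$
for general functions.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:dependence}}

Let $q\coloneqq\phi\pi_p$. Exchanging zeros and ones at some bits, we may assume
$m_i\le1/2$ for all $i$. Let $q_i\coloneqq q(x_i=1\mid x_1,\dots,x_{i-1})$. Under
$q$, this is a random variable with mean $m_i$. We first bound the sum of the
numbers $\eta_i\coloneqq\E_q(q_i-p_i)^2/v_i$.

Let $\phi_i$ be the conditional expectation of $\phi$ under $\pi_p$ given
$x_1,\dots,x_i$. The ratio $u\coloneqq\phi_i/\phi_{i-1}$ equals $q_i/p_i$ if $x_i=1$
and $(1-q_i)/(1-p_i)$ otherwise. Hence $q_i\le3\lambda Mp_i$ and
$\eta_i=\E_{\pi_p}\bigl((\phi_i-\phi_{i-1})^2/\phi_{i-1}\bigr)$. Moreover,
\[
u-1-\ln u\ge\frac{(u-1)^2}{2\max\{1,u\}}\ge\frac{(\phi_i-\phi_{i-1})^2}{2M\phi_{i-1}}.
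\]
Under $\pi_p$, the ratio $u$ has mean $1$. Taking expectations and summing over $i$,
we get
\begin{equation}\label{eq:eta}
\sum_i\eta_i\le2M\,\E_{\pi_p}(-\ln\phi)\le2M\ln(3\lambda).
\end{equation}

Now draw $\mu$ independent samples from $q$, with sum $Z$. The relative entropy in
the lemma is the sum over $i$ of the mutual information between $Z_i$ and
$(Z_1,\dots,Z_{i-1})$. By data processing, the $i$-th term is at most the mutual
information $I_i$ between $Z_i$ and the first $i-1$ bits of all samples. Given these
bits, $Z_i$ has a Poisson binomial law $\Pi$. Its parameters
$q^{(1)},\dots,q^{(\mu)}$ are independent copies of $q_i$. For every $y\in(0,1)$,
\begin{equation}\label{eq:info}
I_i=\E\,\KL{\Pi}{\Bin(\mu,m_i)}\le\E\,\KL{\Pi}{\Bin(\mu,y)}.
\end{equation}

\textbf{Case 1:} $m_i\ge p_i/\sqrt\mu$. Let $\varsigma^2\coloneqq m_i(1-m_i)$ and
$\kappa\coloneqq\Var_q(q_i)/\varsigma^2$. Then $\kappa\le1$ and
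$\kappa\le2v_i\eta_i/m_i\le2\sqrt\mu\,\eta_i$. Let $U_1,\dots,U_\mu$ be independent
Bernoulli variables with mean $m_i$, and put
\[
d_j\coloneqq(q^{(j)}-m_i)/\varsigma,\qquad u_j\coloneqq(U_j-m_i)/\varsigma.
\]
With respect to the law of $U$, the product distribution with parameters $q^{(j)}$
has density $\prod_j(1+d_ju_j)$. The density of $\Pi$ with respect to
$\Bin(\mu,m_i)$ is its conditional expectation given $\sum_jU_j$, that is, its
average over all permutations of $U$. This average is
\[
\sum_{k=0}^\mu e_k(d)\,e_k(u)\Big/\binom\mu k,
\]
where $e_k$ is the $k$-th elementary symmetric polynomial. The $e_k(u)$ are
orthogonal with second moments $\binom\mu k$. So the density has second moment
$\sum_ke_k(d)^2/\binom\mu k$, and by Jensen's inequality the logarithm of this sum
bounds $\KL{\Pi}{\Bin(\mu,m_i)}$. The $d_j$ are independent and centered with
variance $\kappa$, so $\E(e_k(d)^2)=\binom\mu k\kappa^k$. Using Jensen's inequality
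again,
\[
I_i\le\ln\sum_{k=0}^\mu\kappa^k\le2\kappa\ln(\mu+1)\le4\sqrt\mu\,\ln(\mu+1)\,\eta_i.
\]
In the middle step, we bounded the sum by $1/(1-\kappa)$ if $\kappa\le1/2$ and by
$\mu+1$ otherwise. By \eqref{eq:eta}, the bits of this case contribute
$O(\alpha\sqrt\mu\,\ln\mu\,\ln\lambda)$ in total.

\textbf{Case 2:} $m_i<p_i/\sqrt\mu$. Use \eqref{eq:info} with
$y\coloneqq p_i/\sqrt\mu\le1/8$. Since $q_i/y\le3\lambda M\sqrt\mu$, data processing
gives
\[
I_i\le\mu\,\E_q\kl(q_i,y)\le\mu\bigl(m_i\ln(3\lambda M\sqrt\mu)+2y\bigr)
=O(p_i\sqrt\mu\,\ln\lambda).
\]
As $m_i<p_i/8$, Lemma~\ref{lem:tools}(c) yields
$\kl(m_i,p_i)\ge(\sqrt{p_i}-\sqrt{m_i})^2\ge p_i/3$. By \eqref{eq:marginals}, the
$p_i$ of this case sum to at most $3\ln M$. So these bits contribute
$O(\alpha\sqrt\mu\,\ln\lambda)$ in total, and the lemma follows.\qed

\end{document}
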